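\documentclass{elsarticle}

\usepackage{amsmath,amssymb,latexsym}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\loss}{\mathscr{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{At low mutation rates, concatenated maximum likelihood recovers the long branches of locally shallow species trees of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum likelihood on concatenated alignments can converge to the wrong species tree under the multispecies coalescent. The method nevertheless remains in wide use, so it is important to know which parts of its output can be trusted. We show that, under the symmetric substitution model at a low mutation rate, its errors are confined to short branches. When the population size and mutation rate are constant, every branch of at least $7/3$ coalescent units is recovered as the number of genes grows, however short the other branches are. We assume that the species tree has bounded local depth, meaning that from every branch one can descend to a leaf, or through a long branch, within a bounded distance. The permitted mutation rate depends on this bound, but neither it nor the constant $7/3$ depends on the number of taxa. If the population-scaled mutation rate varies by a factor $\rho$, the constant becomes $7/3+\log\rho$. We also show that, at the opposite extreme of divergence, concatenation is consistent for any given species tree once a sufficiently large common length, in expected substitutions, is added to its pendant branches.
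\end{abstract}

\begin{keyword}
Species trees, concatenation, incomplete lineage sorting, misspecified likelihood, consistency
\end{keyword}

\end{frontmatter}

\section{Introduction}

Phylogenomic studies now estimate trees for hundreds of species from thousands of genes. These genes do not share one history. Lineages that fail to coalesce in an ancestral population can produce a gene tree that conflicts with the species tree, a phenomenon known as incomplete lineage sorting and modelled by the {\em multispecies coalescent} \cite{ran03}. When successive speciations are close together, even the most probable gene tree can be the wrong one \cite{deg06}.

The simplest way to analyse such data ignores the conflict. One concatenates the alignments and fits a single tree by maximum likelihood (ML). Simulations by Kubatko and Degnan \cite{kub07} indicated that this can be statistically inconsistent. Roch and Steel \cite{roc15} proved it, using a six-taxon species tree with very short branches and a low mutation rate. Partitioned likelihood with loci of bounded length can fail too \cite{roc19}. Concatenated parsimony, under the infinite-sites model, is consistent for rooted trees on four taxa \cite{liu09,men18} and unrooted trees on five, but not beyond \cite{ric24}.

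These results have not ended the debate. Concatenation performs well in simulations when lineage sorting is mild \cite{mir16}, it has been defended on empirical grounds \cite{gat14}, and the branch lengths in \cite{roc15} have been described as unrealistic \cite{bry20}. Underlying the case for concatenation is the belief that its failures are local: it may resolve a rapid radiation incorrectly, but it will find the well-separated clades.

To our knowledge, this belief has not been proved. Concatenated ML is known to be consistent for three taxa under a molecular clock \cite{deg10}, and certain distance methods are consistent on concatenated data \cite{all19,das15}. For ML on large trees, the guarantees of Roch and Sly \cite{roc17} assume that the model is correct and that the fitted branch lengths lie in a known interval. An appeal to continuity does not help either. In a large phylogeny almost every gene tree is discordant somewhere, and it is conceivable that many small errors of fit, or a single large radiation, could outweigh the evidence for any one branch.

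Our main result (Theorem~\ref{main}) shows that this does not happen at low mutation rates, provided the species tree has bounded local depth in the sense defined below. With constant population size and mutation rate, concatenated ML then recovers every branch of at least $7/3$ coalescent units. The remaining branches may be arbitrarily short, and may form radiations with arbitrarily many lineages. The fitted branch lengths are unrestricted. Moreover, the mutation rate need not decrease as taxa are added, so the theorem covers trees on which nearly every site is variable and distant taxa are saturated. It follows from a more general criterion (Theorem~\ref{general}) that weighs the substitutions supporting a branch against those that may conflict with it. A short separate argument (Theorem~\ref{old}) shows that any inconsistency disappears when all pendant branches are extended by the same large number of expected substitutions.

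\section{Definitions and main results}

We work in the following setting.
\begin{itemize}
\item $T$ is a rooted binary species tree on a set $X$ of $n$ taxa. Each edge $e$ has a length $t_e>0$ in coalescent units, so that each pair of lineages coalesces at rate $1$. It also has a substitution rate $\theta_e>0$ per site, per lineage and per coalescent unit. The population above the root has infinite length and its own rate. No molecular clock is assumed. We write $A_e$ for the set of taxa below $e$, and $B_e=X\setminus A_e$.

\item There are $g$ independent gene trees, generated by the multispecies coalescent with one lineage per taxon. On each of them, $\ell=\ell(g)\geq1$ sites evolve independently under the symmetric $r$-state model. The case $r=4$ is the Jukes--Cantor model.

\item An {\em ML tree} is an unrooted binary tree that maximizes the likelihood of the concatenated alignment when all sites are treated as i.i.d.\ under the symmetric $r$-state model. Its branch lengths are optimized over $[0,\infty]$.
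\end{itemize}

Let $\cE$ be a set of internal (that is, non-pendant) edges of $T$. We say that concatenation {\em recovers} $\cE$ if the probability that every ML tree displays every split $A_e|B_e$, $e\in\cE$, tends to $1$ as $g\to\infty$, uniformly in $\ell(g)$.

An {\em $\cE$-path} is a descending path in $T$, possibly a single edge, whose last edge is pendant or belongs to $\cE$. The {\em local depth} of $T$ relative to $\cE$ is the least $L$ such that every edge is the first edge of an $\cE$-path of length at most $L$. This resembles the depth of \cite{erd99}, except that the edges of $\cE$ serve as well as leaves.

\begin{theorem}
\label{main}
For $r\geq2$, $L\geq1$ and $\rho\geq1$ there is $\theta_0=\theta_0(r,L,\rho)>0$ such that the following holds for all $0<\theta\leq\theta_0$ and all $n$. Let $T$ be a species tree whose rates all lie in $[\theta,\rho\theta]$, and let $\cE$ be the set of internal edges with
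$$t_e\geq\tfrac73+\log\rho .$$
If the local depth of $T$ relative to $\cE$ is at most $L$, then concatenation recovers $\cE$.
\end{theorem}

Call the edges of this set {\em long}, and the other internal edges {\em short}. The conclusion is that, with probability tending to $1$, the ML tree is a resolution of the tree obtained by contracting the short edges of $T$. The depth condition holds in each of the following cases.
\begin{itemize}
\item $T$ has height at most $L$. Its shape and number of taxa are arbitrary.
\item No edge, and no descending chain of short edges, is longer than $L/2$. The height of $T$ is arbitrary, as is the number of lineages in each radiation.
\item Every internal edge is long and no edge is longer than $L$. In this case concatenated ML is statistically consistent.
\end{itemize}

To state the general criterion, fix an edge $e$ and a gene tree. The {\em stem} of $e$ is the portion of the gene tree, inside $e$, during which $A_e$ has only one ancestral lineage. The {\em overhang} of $e$ is the portion of the gene tree above $e$ that connects the lineages leaving $e$ to their most recent common ancestor. At most one of the two has positive length. Let $s_e$ and $c_e$ be the expected numbers of substitutions per site on the stem and on the overhang, respectively. In the terminology of \cite{wak97}, a lone substitution on the stem gives a fixed difference between $A_e$ and $B_e$, while a lone substitution can give a shared polymorphism only if it lies on the overhang.

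\begin{theorem}
\label{general}
For integers $r\geq2$ and $R\geq1$ there is $\eps_0=\eps_0(r,R)>0$ such that the following holds for all $0<\eps\leq\eps_0$ and all $n$. Suppose that $T$ and $\cE$ satisfy:
\begin{itemize}
\item[(i)] $s_e-c_e\geq\eps$ for every $e\in\cE$;
\item[(ii)] every population has substitution rate at most $R\eps$;
\item[(iii)] every edge is the first edge of an $\cE$-path along which $\sum_e\theta_et_e\leq R\eps$.
\end{itemize}
Then concatenation recovers $\cE$.
\end{theorem}

Our last result places no restriction on the rates or on the internal edges. Let $T^\Delta$ be obtained from $T$ by adding $\Delta/\theta_e$ to the length of each pendant edge $e$. This adds $\Delta$ expected substitutions per site to each pendant edge and leaves the distribution of gene tree topologies unchanged.

\begin{theorem}
\label{old}
For every species tree $T$ and every $r\geq 2$ there is $\Delta_0$, depending on $r$ and on $T$ with its lengths and rates, such that concatenation recovers all internal edges of $T^\Delta$ whenever $\Delta\geq\Delta_0$.
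\end{theorem}

\section{Heuristic argument and a preliminary result}
\label{section:heuristic}

We first explain why Theorem~\ref{general} should hold, and then deduce Theorem~\ref{main} from it. Its proof is given in Section~\ref{section:proof}.

At low mutation rates likelihood behaves like parsimony \cite{tuf97}, and this link drives the counterexample in \cite{roc15}. Suppose that the split $A_e|B_e$ has parsimony score $k+1\geq2$ on a candidate tree. It is known that $k$ rearrangements then suffice to reach a tree displaying the split \cite{bru08,bry04}. The new tree saves $k$ changes at each fixed difference and needs at most $k$ extra changes at any other site. If it is chosen with care, it needs no extra change at a site that is constant on either side of the split. It should therefore be better whenever $s_e>c_e$.

There are two obstacles. First, the approximation of likelihood by parsimony requires most sites to be constant, which fails for large $n$. Second, we know nothing in advance about the fitted branch lengths. A subtree could be attached in the wrong place by an almost infinite edge, where it has hardly any effect on the likelihood.

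We overcome both by enlarging the optimization problem. We allow {\em forests}, charging a fixed price for each component. An optimal forest contains no weak attachments, since it would be cheaper to cut them. This forces the ancestral state estimates on the two sides of each fitted edge to agree. When one estimate uses only taxa in $A_e$ and the other only taxa in $B_e$, their errors are nearly independent, so both must be accurate. That is enough to justify the parsimony comparison at the few edges we rearrange, whatever happens in the rest of the tree. Finally, we show that some two components can always be joined for less than the price of one. The optimal forests are therefore just the optimal trees.

The constant $7/3$ comes from the following calculation.

\begin{proposition}
\label{margin}
If all rates lie in $[\theta,\rho\theta]$ and $t_e\geq\frac73+\log\rho$, then $s_e-c_e\geq\theta/40$.
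\end{proposition}
{\em Proof:}
Write $t=t_e$ and $\lambda_j=\binom j2$. From the bottom of $e$ upwards, the lineages ancestral to $A_e$ follow Kingman's coalescent. Let $\tau$ be the time they take to merge into one, so that $\E[\tau]\leq2$, and let $N$ be their number at time $t$. The stem has length $(t-\tau)^+=t-\tau+(\tau-t)^+$. If $N\geq j\geq 2$, the process spends a mean time $1/\lambda_j$ with exactly $j$ lineages after time $t$. Hence $\E[(\tau-t)^+]=\sum_{j\geq2}\P[N\geq j]/\lambda_j$, and the overhang has mean length $\sum_{j\geq2}j\,\P[N\geq j]/\lambda_j$. It follows that
\begin{equation}
\label{eq:margin}
\frac{s_e-c_e}{\theta}\geq t-2-\sum_{j\geq2}\frac{\rho j-1}{\lambda_j}\,\P[N\geq j].
\end{equation}
Let $\tau_i$ be independent exponential variables with rates $\lambda_i$. Conditioning on $\sum_{i>j}\tau_i$ gives
$$
\P[N\geq j]\leq\P\Big[\tau_j>t-\sum_{i>j}\tau_i\Big]
\leq e^{-\lambda_jt}\prod_{i>j}\frac{i(i-1)}{(i-j)(i+j-1)}
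=\binom{2j-1}{j}e^{-\lambda_jt}.
$$
The term $j=2$ in \eqref{eq:margin} is thus at most $3e^{-7/3}(2-1/\rho)\leq0.291(1+\log\rho)$. The other terms sum to at most $\sum_{j\geq3}\binom{2j-1}{j}e^{-7\lambda_j/3}<0.01$. So the right side of \eqref{eq:margin} is at least $\frac13-0.301>\frac1{40}$.

\hfill$\Box$

Theorem~\ref{main} follows from Proposition~\ref{margin} and Theorem~\ref{general}, applied with $\eps=\theta/40$ and $R=\lceil40\rho L\rceil$.

\section{Proof of Theorem~\ref{general}}
\label{section:proof}

The following notation is used throughout.
\begin{itemize}
\item The states are the elements of $\Z_r$, and a substitution adds a uniformly chosen non-zero increment. We write $\chi\in\Z_r^X$ for the pattern at one site of a random gene. Every pattern has positive probability.

\item For $0\leq q\leq1-1/r$, let $K_q$ be the $r\times r$ matrix with diagonal entries $1-q$ and off-diagonal entries $q/(r-1)$. This family is closed under products and square roots.

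\item A {\em model tree} $U$ is a tree in which some distinct vertices (at least one) are labelled by taxa, and each edge $f$ has a parameter $q_f$. For a pattern $x$, put
$$
w_U(x)=\sum_\sigma\prod_{f=uv}K_{q_f}(\sigma_u,\sigma_v),
\qquad
\loss(U)=-\E[\log w_U(\chi)],
$$
where $\sigma$ runs over the assignments of states to vertices that agree with $x$ on the taxa of $U$. Thus $w_U$ is $r$ times the usual site likelihood. It is at most $1$, and it is unchanged when the states are permuted.
\end{itemize}
Any model tree can be made binary, with its taxa as its leaves, without changing $w_U$. One deletes unlabelled leaves, suppresses unlabelled vertices of degree two, and inserts edges with $q=0$ as needed. Note also that if $\loss(U)<\infty$, then $w_U(x)>0$ for every $x$.

The first claim does not use the hypotheses of Theorem~\ref{general}.

\begin{claim}[Reduction to expected log-likelihood]
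\label{claim:reduction}
If every binary model tree on $X$ that minimizes $\loss$ displays the splits of $\cE$, then concatenation recovers $\cE$.
\end{claim}
{\em Proof:}
The function $\loss$ is continuous, with values in $[0,\infty]$, on the compact parameter space of each topology. Its overall minimum $\loss_0$ is therefore strictly less than its minimum $\loss_1$ over the topologies that miss a split of $\cE$. Choose $\zeta\in(0,1)$ with $(1+\zeta)\loss_0<(1-\zeta)\loss_1$. As in \cite{roc15}, apply Hoeffding's inequality to the pattern frequencies of the $g$ independent genes. With probability tending to $1$ uniformly in $\ell$, every pattern has a frequency between $1-\zeta$ and $1+\zeta$ times its probability. Since $-\log w_U\geq0$, the empirical version of $\loss(U)$ then lies between $(1-\zeta)\loss(U)$ and $(1+\zeta)\loss(U)$ for all $U$ at once.

\hfill$\Box$

From now on we assume (i)--(iii), and set
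$$
\Lambda=\log(1/\eps),\qquad M=11R,\qquad\kappa=M\eps\Lambda,\qquad\eta=\eps\Lambda^3 .
$$
All constants implied by $O(\cdot)$ depend only on $r$ and $R$, and $\eps$ is taken small in terms of $r$ and $R$ alone.

Let $e$ be a pendant edge or an edge of $\cE$, and write $A=A_e$ and $B=B_e$. Select one of the lineages leaving $e$, say the ancestor of a fixed taxon in $A$, and let $Z_e$ be its state at the top of $e$. Let $\xi$ be the sum of the increments on the stem, and let $H$ be the event that the overhang carries a substitution. For $i\in A$, let $Y_A(i)$ be the sum of the increments on the lineage of $i$ below the top of $e$, omitting those on the stem. Finally, put $Y_B=\chi_B-Z_e$ and $Y=(Y_A,Y_B)$. Here and below, a state added to a vector is added to each coordinate.

\begin{claim}[Decoupling across a species edge]
\label{claim:decoupling}
The vectors $Y_A$ and $Y_B$ are independent, and $\chi-Z_e=(Y_A+\xi,Y_B)$ outside $H$. The events $H$ and $\{\xi\neq0\}$ are disjoint, and
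$$
\P[H]\leq c_e,\qquad\P[\xi\neq0]\geq s_e-R^2\eps^2,\qquad\P[\xi\neq0\mid Y]\leq R\eps .
$$
Moreover, $c_e\leq s_e\leq R\eps$, and so $\P[\chi-Z_e\neq Y]\leq2R\eps$.
\end{claim}
{\em Proof:}
The vector $Y_A$ is determined by what happens in and below $e$. The vector $Y_B$ is determined by the increments on the subtree that joins $B$ to the selected lineage at the top of $e$. By the sampling consistency of the coalescent, the law of this subtree, given everything in and below $e$, does not depend on how many other lineages leave $e$. This proves independence.

Outside $H$, all lineages leaving $e$ have state $Z_e$, which gives the identity. The event $H$ requires at least two such lineages, whereas $\xi\neq0$ requires exactly one. Markov's inequality gives $\P[H]\leq c_e$. Given the gene tree and all increments off the stem, the number of substitutions on the stem is Poisson with some mean $m\leq\theta_et_e\leq R\eps$. The conditional probability of $\xi\neq0$ thus lies between $me^{-m}\geq m-m^2$ and $m$, and $\E[m]=s_e$. Lastly, $c_e\leq s_e$ by (i) if $e\in\cE$, and $c_e=0$ if $e$ is pendant.

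\hfill$\Box$

We next describe how the likelihood factorizes when edges are removed. Let $U$ be a binary model tree with $\loss(U)<\infty$. A set $C$ of its edges is a {\em cut} if every component of $U-C$ either contains a taxon or is a single vertex. The components that contain taxa are the {\em parts}. A {\em port} is a vertex of a part that is incident with an edge of $C$. The {\em blocks} are the connected components of the subgraph formed by the edges of $C$. Each block contains a port, because its end vertices are ports.

For a part $D$, let $\pi_D(\cdot\mid x)$ be the conditional law of the states at its ports, given the states of its taxa, under the model tree $D$ alone. Summing first over the other vertices of each part gives
\begin{equation}
\label{eq:factor}
w_U(x)=W_C(x)\prod_Dw_D(x),
\qquad
W_C(x)=\sum_\sigma\psi(\sigma)\prod_D\pi_D(\sigma_D\mid x).
\end{equation}
Here $\sigma$ runs over the states of the ports, and $\psi(\sigma)$ is the product of the transition probabilities on $C$, summed over the states of the vertices that lie in no part. Each block contributes one factor to $\psi$, namely the conditional probability of the states at its ports given the state at one of them. Therefore $\psi\leq1$ and $W_C\leq1$. Furthermore,
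\begin{equation}
\label{eq:disagree}
\psi(\sigma)\leq\sum_{f\in C}q_f\quad\mbox{if two ports of the same block have different states.}
\end{equation}

A {\em forest} $\cF$ on a set of taxa is a collection of binary model trees whose taxon sets partition that set. Its cost is
$$\Phi(\cF)=\sum_{U\in\cF}\big(\loss(U)+\kappa\big).$$
Let $\cF^*$ be any forest on $X$ of minimum cost; one exists by compactness. Call a binary model tree $U$ {\em tight} if $\loss(U)\leq\Phi(\cF)$ for every forest $\cF$ on the taxa of $U$. Comparison with the forest of single taxa shows that a tight tree has $\loss(U)<\infty$.

\begin{claim}[No weak attachments]
\label{claim:tight}
Each tree in $\cF^*$ is tight. So is each of the two subtrees, made binary, that result from deleting one of its edges. If $U$ is tight, then every edge of $U$ has $q_f\leq2\kappa$, and every cut satisfies
$$\E[-\log W_C(\chi)]\leq(|C|+1)\kappa .$$
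\end{claim}
{\em Proof:}
If $U\in\cF^*$, then $\loss(U)+\kappa\leq\Phi(\cF)$ for every forest $\cF$ on its taxa, so $U$ is tight. Suppose that deleting an edge leaves $U_1$ and $U_2$, and let $\cF$ be a forest on the taxa of $U_1$. By \eqref{eq:factor} and optimality,
$$\loss(U_1)+\loss(U_2)+\kappa\leq\loss(U)+\kappa\leq\Phi(\cF)+\loss(U_2)+\kappa ,$$
so $U_1$ is tight.

Now let $U$ be any tight tree. Comparing it with the forest of its at most $|C|+1$ parts gives the bound on $W_C$. For $C=\{f\}$ we have $W_C\leq1-q_f$, and hence $q_f\leq2\kappa$.

\hfill$\Box$

In Claims~\ref{claim:ports}--\ref{claim:display} we fix $e\in\cE$, with $A$, $B$ and $Y$ as above. A part whose taxa all lie in $A$ is an {\em $A$-part}, and its ports are {\em $A$-ports}; similarly for $B$.

\begin{claim}[Accuracy of ancestral estimates]
\label{claim:ports}
Let $U$ be tight, and let $C$ be a cut with $|C|=O(1)$. Suppose that every part is an $A$-part or a $B$-part, and that every block contains both an $A$-port and a $B$-port. Put
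$$a=\prod_{A\text{-parts }D}\pi_D(0\mid Y_A),\qquad b=\prod_{B\text{-parts }D}\pi_D(0\mid Y_B),$$
where $0$ denotes the all-zero assignment. Then $a$ and $b$ are independent,
$$\E[1-a]=O(\eps\Lambda),\qquad\P[a<\eps^{1/4}]=O(\eps),$$
and the same bounds hold for $b$.
\end{claim}
{\em Proof:}
Independence follows from Claim~\ref{claim:decoupling}, which also shows that $W_C(\chi)=W_C(Y)$ except with probability $O(\eps)$. Claim~\ref{claim:tight}, together with $1-W\leq-\log W$ and Markov's inequality, then gives
\begin{equation}
\label{eq:W}
\E[1-W_C(Y)]=O(\eps\Lambda),\qquad\P[W_C(Y)\leq3\eps^{1/4}]=O(\eps).
\end{equation}

Given $Y$, draw the port states $\sigma$ from the laws $\pi_D(\cdot\mid Y)$, independently for different parts. Unconditionally, the states of the $A$-ports are independent of those of the $B$-ports. Let $G$ be the event that $\sigma$ is constant on the ports of each block. By \eqref{eq:disagree},
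\begin{equation}
\label{eq:G}
W_C(Y)\leq\P[G\mid Y]+2|C|\kappa ,
\end{equation}
so $\P[G^c]=O(\eps\Lambda)$.

We check that $\P[\sigma_u=z]\leq1/2$ for each $A$-port $u$ and each $z\neq0$. Given the gene tree, $Y_A$ is generated by the symmetric model on a forest whose roots have state $0$. For $r\geq3$ the bound follows from the symmetry among the non-zero states. For $r=2$, the function $\varphi(x)=\pi_D(\sigma_u=1\mid x)$ is non-decreasing in $x\in\{0,1\}^A$. Indeed, since all $q_f\leq1/2$, each likelihood ratio in the pruning recursion \cite{fel81} is a non-decreasing function of the ratios below it. The vector $Y_A+1$ is generated by the same model from roots in state $1$, so it stochastically dominates $Y_A$. Hence $\E[\varphi(Y_A)]\leq\E[\varphi(Y_A+1)]=1-\E[\varphi(Y_A)]$, as required.

Now let $u$ be an $A$-port and $v$ a $B$-port of the same block. By independence,
$$\tfrac12\P[\sigma_v\neq0]\leq\P[\sigma_u\neq\sigma_v]=O(\eps\Lambda),$$
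and so $\P[\sigma_u\neq0]=O(\eps\Lambda)$ as well. Every port belongs to such a pair. A union bound gives the estimates for $\E[1-a]$ and $\E[1-b]$.

If $G$ occurs and all $B$-ports have state $0$, then so do all $A$-ports. Thus \eqref{eq:G} gives $W_C(Y)\leq a+(1-b)+2|C|\kappa$. The event $1-b\leq\eps^{1/4}$ has probability at least $1/2$ and is independent of $a$. By \eqref{eq:W},
$$\tfrac12\P[a<\eps^{1/4}]\leq\P[W_C(Y)\leq3\eps^{1/4}]=O(\eps).$$
The same argument applies to $b$.

\hfill$\Box$

For the next two claims, let $U$ be a tight tree on which $A|B$, restricted to the taxa of $U$, has parsimony score $k+1$, where
$$1\leq k\leq4M+2 .$$
Colour the vertices of $U$ by $A$ and $B$ according to a minimal extension of the split. Let $C$ consist of the edges $u_iv_i$, $0\leq i\leq k$, that join a vertex $u_i$ of colour $A$ to a vertex $v_i$ of colour $B$. Recolouring cannot lower the score, which gives the following property.
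\begin{itemize}
\item[$(*)$] If $V$ is a set of unlabelled vertices in a component $D$ of $U-C$, then the number of edges of $D$ leaving $V$ is at least the number of edges of $C$ incident with $V$.
\end{itemize}
It follows that every component contains a taxon, and that no two edges of $C$ share a vertex. So $C$ is a cut with $k+2$ parts, and Claim~\ref{claim:ports} applies to it.

Write $\alpha,\beta\in\Z_r^{k+1}$ for the states at $(u_i)$ and $(v_i)$, and $|\alpha|$ for the number of non-zero coordinates of $\alpha$. Let $\pi_A(\alpha\mid x)$ and $\pi_B(\beta\mid x)$ be the products of the laws $\pi_D$ over the $A$-parts and the $B$-parts, respectively. Call $Y_A$ {\em quiet} if
$$\pi_A(\alpha\mid Y_A)\leq\eta^{|\alpha|}\quad\mbox{for all }\alpha ,$$
and similarly for $Y_B$. If $Y_A$ is quiet, then $a\geq1-O(\eta)\geq 1/2$.

\begin{claim}[Each wrong port costs one change]
\label{claim:quiet}
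Each of $Y_A$ and $Y_B$ is quiet with probability $1-O(1/\Lambda)$.
\end{claim}
{\em Proof:}
We apply Claim~\ref{claim:ports} to a larger cut, which isolates a bounded neighbourhood of $C$.

Let $D$ be a part that is not a single taxon, and let $S_D$ be the smallest subtree of $D$ containing its ports. All vertices of $S_D$ are unlabelled. Call the components of $D-S_D$ {\em twigs}. Each twig is a pendant subtree of $U$, so it contains a taxon. Call a vertex of $S_D$ a {\em fork} if a twig is attached to it. A vertex of $S_D$ that is not a fork is a port or has degree three in $S_D$, so there are at most $2(k+1)$ such vertices.

Let $V_D$ consist of the vertices $v\in S_D$ for which the path from some port of $D$ to $v$, including its ends, contains at most $k+1$ forks. This set contains the ports of $D$. Each of its vertices is within distance $3(k+1)$ of a port, so $|V_D|=O(1)$. Let $C'$ consist of $C$ and all edges incident with any of the sets $V_D$.

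A vertex of $S_D\setminus V_D$ that is adjacent to $V_D$ must be a fork. Every component of $D-V_D$ therefore contains a twig, and so $C'$ is a cut. We call its parts {\em subparts}. Each block of $C'$ contains some edge $u_iv_i$. Walk from $u_i$ towards a taxon of its own part. The first vertex met that lies in none of the sets $V_D$, possibly $u_i$ itself, is an $A$-port of that block. A $B$-port is found from $v_i$ in the same way. Thus Claim~\ref{claim:ports} applies to $C'$. Writing $a'$ for the corresponding product, Markov's inequality gives
$$1-a'\leq\eta_0:=\eps\Lambda^2$$
with probability $1-O(1/\Lambda)$. We show that $Y_A$ is quiet on this event.

An $A$-part consisting of a single taxon has state $0$, because $a'>0$. Let $D$ be any other $A$-part. Under the model tree $D$, given $Y_A$, consider the joint law of the states on $V_D$ and on the ports of the subparts of $D$. It is proportional to a product of factors, each at most $1$: one transition probability for each edge of $C'$ in $D$, and one conditional law for each subpart. The all-zero assignment has weight at least $a'(1-2\kappa)^{|C'|}\geq1/2$. An edge whose ends differ contributes at most $2\kappa\leq\eta_0$. A subpart with a non-zero port also contributes at most $\eta_0$. Call these two kinds of factor {\em small}.

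Take an assignment in which $m\geq1$ of the original ports of $D$ are non-zero. We claim that it has at least $m$ small factors. Let $V$ be the set of vertices reachable from these $m$ ports by paths of non-zero vertices in $V_D$. Every twig attached to $V$ supplies its own small factor, since either its attaching edge has different states at its ends or its single port is non-zero. There are two cases.
\begin{itemize}
\item Some vertex of $S_D\setminus V_D$ is adjacent to $V$. By the definition of $V_D$, the set $V$ then contains at least $k+1\geq m$ forks, and their twigs supply the required factors.
\item Otherwise, each edge of $D$ leaving $V$ leads to a twig or to a vertex of $V_D$ in state $0$. Each such edge supplies its own small factor, and by $(*)$ there are at least $m$ of them.
\end{itemize}
Summing over $O(1)$ assignments, any given port configuration with $m\geq 1$ non-zero states has probability $O(\eta_0^m)\leq\eta^m$ under $\pi_D$. Multiplying over the $A$-parts shows that $Y_A$ is quiet. The argument for $Y_B$ is identical.

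\hfill$\Box$

We can now carry out the comparison sketched in Section~\ref{section:heuristic}.

\begin{claim}[Separating the two sides improves the likelihood]
\label{claim:surgery}
There is a model tree $U'$ on the taxa of $U$ such that
$$\loss(U)-\loss(U')\geq k(s_e-c_e)\Lambda-O(\eps\log\Lambda)\geq\tfrac12k\eps\Lambda .$$
\end{claim}
{\em Proof:}
For each part $D$ introduce a new vertex $h_D$, its {\em hub}. Write $D(v)$ for the part containing $v$. Replace each edge $u_iv_i$ by the two edges $u_ih_{D(v_i)}$ and $v_ih_{D(u_i)}$. The $A$-parts and the hubs of the $B$-parts now form a tree, namely $U$ with each $B$-part contracted to an unlabelled vertex. The $B$-parts and the remaining hubs form a second tree. Join the two by the {\em link} $h_{D(v_0)}h_{D(u_0)}$, and give all $2k+3$ new edges the parameter $\eps$. This is $U'$.

The parts are unchanged. As in \eqref{eq:factor}, we therefore have $\loss(U)-\loss(U')=\E[\Gamma(\chi)]$, where $\Gamma=\log(W'/W)$ and
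$$
W=\sum_{\alpha,\beta}\pi_A(\alpha)\pi_B(\beta)\psi(\alpha,\beta),\qquad
W'=\sum_{\alpha,\beta}\pi_A(\alpha)\pi_B(\beta)\psi'(\alpha,\beta).
$$
Here the dependence on the pattern is suppressed, and $\psi'$ is the product of the transition probabilities on the new edges, summed over the states of the hubs. By Claim~\ref{claim:tight},
\begin{equation}
\label{eq:old}
\psi(\alpha,\beta)\leq\eta^{|\alpha-\beta|}.
\end{equation}
A choice of hub states with at most $j$ changes on the new edges shows that $\psi'\geq c_0\eps^j$, where $c_0>0$ depends only on $r$ and $R$. We use three choices.
\begin{itemize}
\item Giving every hub the state $0$ shows that
\begin{equation}
\label{eq:zero}
\psi'(\alpha,\beta)\geq c_0\eps^{|\alpha|+|\beta|},\qquad\psi'(0,0)\geq1-O(\eps).
\end{equation}
\item If $\alpha$ and $\beta$ are both constant, only the link needs a change, so $\psi'(\alpha,\beta)\geq c_0\eps$.
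\item Give $h_{D(v_0)}$ the state $\alpha_0$, give $h_{D(u_0)}$ the state $\beta_0$, and give each other hub the state of one of its neighbours. At least $k+2$ of the $2k+2$ new edges other than the link then have no change, and the link has a change only if $\alpha_0\neq\beta_0$. With \eqref{eq:old}, this gives $\psi'\geq c_0\eps^k(\eps/\eta)\psi$.
\end{itemize}
These yield four bounds on $\Gamma$.

\smallskip\noindent
(a) {\em Every pattern has $\Gamma\geq-k\Lambda-O(\log\Lambda)$.} This follows from the third choice.

\smallskip\noindent
(b) {\em If $Y_A$ and $Y_B$ are quiet and $z\neq0$, then $\Gamma(Y_A+z,Y_B)\geq k\Lambda-O(\log\Lambda)$.} Each term of $W$ is at most $\eta^{|\alpha-z|+|\alpha-\beta|+|\beta|}\leq\eta^{k+1}$, while the second choice gives $W'\geq ab\,c_0\eps\geq c_0\eps/4$.

\smallskip\noindent
(c) {\em If $Y_A$ or $Y_B$ is quiet, then $\Gamma(Y)\geq-O(\log\Lambda)$.} Suppose that $Y_B$ is quiet. By \eqref{eq:old}, \eqref{eq:zero} and the inequality $|\beta|+|\alpha-\beta|\geq|\alpha|$,
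$$
W\leq r^{k+1}\sum_\alpha\pi_A(\alpha)\eta^{|\alpha|},\qquad
W'\geq\frac{c_0}2\sum_\alpha\pi_A(\alpha)\eps^{|\alpha|}.
$$
The two sums differ by a factor of at most $\Lambda^{3(k+1)}$. The other case is symmetric.

\smallskip\noindent
(d) {\em If $a,b\geq\eps^{1/4}$, then}
$$\Gamma(Y)\geq-O(\eps)-\eps^{-1/2}\big[(1-a)(1-b)+\eta(2-a-b)\big].$$
Indeed, $W'\geq ab(1-O(\eps))$. Grouping the terms of $W$ according to which of $\alpha$ and $\beta$ vanish gives $W\leq ab+(1-a)(1-b)+\eta(2-a-b)$.

\smallskip
We now bound the mean of the negative part $\Gamma^-(Y)$. By (d) and Claim~\ref{claim:ports}, the event $\{a,b\geq\eps^{1/4}\}$ contributes $O(\eps)+O(\eps^{3/2}\Lambda^4)=O(\eps)$. The event $\{a<\eps^{1/4}\}$ has probability $O(\eps)$ and is independent of $Y_B$. On it we use (c) if $Y_B$ is quiet and (a) otherwise. By Claim~\ref{claim:quiet}, its contribution is
$$O(\eps)\big[O(\log\Lambda)+O(1/\Lambda)\,O(\Lambda)\big].$$
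The event $\{b<\eps^{1/4}\}$ is handled in the same way. Hence $\E[\Gamma^-(Y)]=O(\eps\log\Lambda)$.

Finally, $\Gamma(\chi)=\Gamma(\chi-Z_e)$, and we divide the sample space according to Claim~\ref{claim:decoupling}.
\begin{itemize}
\item By (a), the event $H$ contributes at least $-kc_e\Lambda-O(\eps\log\Lambda)$ to $\E[\Gamma(\chi)]$.
\item The event that $\xi\neq0$ and one of $Y_A,Y_B$ is not quiet has probability $O(\eps/\Lambda)$. By (a), it contributes at least $-O(\eps)$.
\item The event that $\xi\neq0$ and both are quiet has probability at least $s_e-O(\eps/\Lambda)$. By (b), it contributes at least $ks_e\Lambda-O(\eps\log\Lambda)$.
\item On the remaining event $\Gamma(\chi)=\Gamma(Y)$, so its contribution is at least $-\E[\Gamma^-(Y)]$.
\end{itemize}
Adding these gives the first inequality of the claim. The second follows from (i).

\hfill$\Box$

\begin{claim}[Every component respects the split]
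\label{claim:display}
The split $A|B$ has parsimony score at most $1$ on each tree of $\cF^*$.
\end{claim}
{\em Proof:}
Let $U\in\cF^*$. If its score lies between $2$ and $4M+3$, then Claim~\ref{claim:surgery} contradicts the optimality of $\cF^*$.

Suppose that the score exceeds $4M+3$. Root $U$ on any edge, and take a minimal pendant subtree $U_1$ with score at least $2M+2$. The score of a rooted binary tree is at most one more than the sum of the scores of its two maximal subtrees. So $U_1$ has score at most $4M+3$, and in particular it is a proper subtree. By Claim~\ref{claim:tight}, it is tight once made binary. Claim~\ref{claim:surgery}, with $k\geq2M+1$, now gives a tree $U_1'$ on its taxa with $\loss(U_1)>\loss(U_1')+\kappa$. This contradicts tightness.

\hfill$\Box$

It remains to join the components. Merging subtrees by means of estimated ancestral states is a familiar step in reconstruction algorithms (see \cite{das11}). Here it is used to contradict optimality.

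\begin{claim}[Final argument]
\label{claim:final}
The forest $\cF^*$ consists of a single tree.
\end{claim}
{\em Proof:}
Suppose not, and let $v$ be a lowest vertex of $T$ whose descendant taxa do not all lie in one tree of $\cF^*$. The clades of its two child edges then lie in distinct trees $U_1,U_2\in\cF^*$.

From the $j$th child edge, follow an $\cE$-path as in (iii). If its last edge is not pendant, continue along a second such path that starts immediately below it. Let $e_j$ be the edge finally reached. The path from $v$ to the bottom of $e_j$ has $\sum\theta_et_e\leq2R\eps$. Above $v$, the two selected lineages of $e_1$ and $e_2$ coalesce after a mean time of one coalescent unit. By (ii), it follows that
\begin{equation}
\label{eq:close}
\P[Z_{e_1}\neq Z_{e_2}]\leq6R\eps .
\end{equation}

We next choose a point $y_j$ of $U_j$ at which to attach a new edge. If $e_j$ is pendant, let $y_j$ be its taxon. Otherwise $e_j\in\cE$, and by construction $U_j$ has taxa on both sides of the split of $e_j$. By Claim~\ref{claim:display}, some edge $f$ of $U_j$ separates the two sides. Replace $f$ by a path of two edges with midpoint $y_j$ and common parameter $q$, where $K_q^2=K_{q_f}K_\eps$. Then $\eps/2\leq q\leq q_f+\eps\leq\eta$. Since $K_{q_f}K_\eps\geq(1-\eps)K_{q_f}$ entrywise, this increases $\loss(U_j)$ by at most $O(\eps)$.

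Let $m_j(\cdot\mid x)$ be the conditional law of the state at $y_j$ in the resulting tree. Put $\mu_j=m_j(0\mid Y^{(j)})$, where $Y^{(j)}$ is the vector $Y$ associated with $e_j$. We show that
\begin{equation}
\label{eq:anchor}
\E\big[\min\{-\log\mu_j,\,2\Lambda\}\big]=O(\eps\log\Lambda).
\end{equation}
If $e_j$ is pendant, then $Y_A=0$ and $\mu_j=1$. Otherwise, let $a$ and $b$ be as in Claim~\ref{claim:ports} for the cut $\{f\}$ of $U_j$. The law $m_j$ is proportional to the coordinatewise product of two probability vectors $\nu_A$ and $\nu_B$, obtained by applying $K_q$ to the conditional laws at the two ports. They satisfy
$$\nu_A(0)\geq\max\{a/2,\ \eps/(2r)\},\qquad1-\nu_A(0)\leq1-a+\eta ,$$
and similarly for $B$. Therefore
$$-\log\mu_j\leq\log\left(1+\frac{(1-a+\eta)(1-b+\eta)}{\nu_A(0)\,\nu_B(0)}\right).$$
By independence, the event $\{a,b\geq\eps^{1/4}\}$ contributes $O(\eps^{-1/2}\eta^2)=O(\eps)$ to \eqref{eq:anchor}. The event $\{a<\eps^{1/4}\}$ has probability $O(\eps)$. Independently of it, $1-b\leq\eta$ holds with probability $1-O(1/\Lambda)$, and in that case $-\log\mu_j\leq\log(1+O(\eta/\eps))=O(\log\Lambda)$. In the other case we use the bound $2\Lambda$. Treating $\{b<\eps^{1/4}\}$ in the same way proves \eqref{eq:anchor}.

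Now join $y_1$ to $y_2$ by an edge with parameter $\eps$. The new forest has one tree fewer, so its cost is at most
$$\Phi(\cF^*)-\kappa+O(\eps)+\E[-\log Q(\chi)],$$
where
$$Q(x)=\sum_{z,z'}m_1(z\mid x)\,K_\eps(z,z')\,m_2(z'\mid x).$$
We always have $-\log Q\leq\Lambda+\log r\leq2\Lambda$. By \eqref{eq:close} and Claim~\ref{claim:decoupling}, outside an event of probability at most $10R\eps$ we have $Z_{e_1}=Z_{e_2}$ and $\chi-Z_{e_j}=Y^{(j)}$ for both $j$. In that case $Q(\chi)\geq(1-\eps)\mu_1\mu_2$. Hence \eqref{eq:anchor} gives
$$\E[-\log Q(\chi)]\leq10R\eps\Lambda+O(\eps\log\Lambda).$$
Since $\kappa=11R\eps\Lambda$, the new forest is cheaper than $\cF^*$, a contradiction.

\hfill$\Box$

By Claim~\ref{claim:final}, the minimum of $\Phi$ is attained by a single tree. So every binary model tree on $X$ that minimizes $\loss$ also minimizes $\Phi$, and may be taken as $\cF^*$. By Claim~\ref{claim:display}, it displays every split of $\cE$. Claim~\ref{claim:reduction} now completes the proof of Theorem~\ref{general}.

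\section{Proof of Theorem~\ref{old}}

In this section the implied constants may depend on $T$ and $r$. For distinct taxa $i$ and $j$, define their correlation under $T$ by
$$\gamma_{ij}=\frac{r\,\P[\chi_i=\chi_j]-1}{r-1}=\E\big[e^{-r\delta_{ij}/(r-1)}\big]>0,$$
where $\delta_{ij}$ is their distance on the gene tree in expected substitutions. Dasarathy, Nowak and Roch \cite[Theorem 3]{das15} proved that $-\log\gamma_{ij}$ is an additive metric on the species tree, and that every quartet $ij|kl$ of $T$ satisfies
\begin{equation}
\label{eq:fourpoint}
\gamma_{ij}\gamma_{kl}>\gamma_{ik}\gamma_{jl}=\gamma_{il}\gamma_{jk}.
\end{equation}
They state this for $r=4$, and rescaling the rates gives it for every $r$.

Put $\lambda=e^{-r\Delta/(r-1)}$. The pattern distribution $P_\lambda$ of $T^\Delta$ is obtained from that of $T$ by replacing each coordinate, independently with probability $1-\lambda$, by a uniform state. This multiplies each Fourier coefficient on $\Z_r^X$ that involves exactly $m$ taxa by $\lambda^m$. In particular, the correlations become $\lambda^2\gamma_{ij}$.

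By additivity, for all small $\lambda$ there is a model tree with the topology of $T$ and exactly these correlations. We may take its internal edges to be fixed, so that decreasing $\lambda$ acts on its pattern distribution $P'_\lambda$ by the same random replacement. The distributions $P_\lambda$ and $P'_\lambda$ have the same pairwise marginals, so they differ only in Fourier coefficients that involve at least three taxa. Thus $P_\lambda-P'_\lambda=O(\lambda^3)$. Both tend to the uniform distribution, so their Kullback--Leibler divergence satisfies
$$\mathrm{KL}(P_\lambda\,\|\,P'_\lambda)\leq\sum_x\frac{(P_\lambda(x)-P'_\lambda(x))^2}{P'_\lambda(x)}=O(\lambda^6).$$

A binary model tree $U$ that minimizes $\loss$ under $P_\lambda$ also minimizes this divergence. By Pinsker's inequality, its correlations are $\gamma^U_{ij}=\lambda^2\gamma_{ij}+O(\lambda^3)$. For small $\lambda$, \eqref{eq:fourpoint} then shows that $\gamma^U_{ij}\gamma^U_{kl}$ is strictly the largest of the three products whenever $ij|kl$ is a quartet of $T$. In any binary model tree, the displayed quartet has a largest product. So $U$ displays every quartet of $T$, and it has the same unrooted topology. The theorem follows from Claim~\ref{claim:reduction}.

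\hfill$\Box$

\section{Concluding comments}

Theorem~\ref{main} concerns the same low-rate regime as the counterexample of Roch and Steel \cite{roc15}, which shows that some lower bound on $t_e$ is needed. We do not claim that $7/3$ is the best constant. Our argument treats every substitution on the overhang as maximally harmful, and the best constant is probably much smaller. The bound $\theta_0$ produced by the proof is also very small, since $\log(1/\theta)$ must exceed constants that grow with $L$. Its significance is that it does not depend on the number of taxa. The number of genes required does depend on the tree, and we have not tried to bound it well.

Theorem~\ref{old} shows that even the tree in \cite{roc15} is recovered if its radiation is old enough. This is a statement about the limit of many genes, since the signal it relies on decays exponentially with $\Delta$. Between our two regimes lie trees whose pendant branches are very long in coalescent units but far from saturated. Simulations indicate that long pendant branches next to short internal ones can mislead concatenation \cite{liu15}. It would be valuable to determine how the safe branch length depends on age in that range, and whether the depth condition in Theorem~\ref{main} can be replaced by a bound on individual edges.

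\end{document}
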